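\documentclass{amsart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\assign}{\leftarrow}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\fourier}{\mathcal{F}}
\newcommand{\interp}{\mathcal{I}}

\begin{document}

\title[Square roots, reciprocals, and the block method]{Faster square roots and reciprocals of power series over general rings, and limits of the block method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M(n)$ be the cost of multiplying polynomials of length $n$ by an FFT-type method, such as that of Cantor and Kaltofen. We compute the reciprocal of a power series to order $n$ in time $(4/3+o(1))M(n)$ over any ring, and the square root in time $(11/9+o(1))M(n)$ over any commutative ring containing $1/2$. Harvey's algorithms give $13/9$ and $4/3$. We also prove lower bounds for algorithms that, like Harvey's, are built from linear combinations and pairwise products of blocks of one size. In this model the transforms needed for a reciprocal cost at least $(11/12-o(1))M(n)$, and at least $(1.028\ldots-o(1))M(n)$ if the input blocks are transformed. In the same model we answer a question of Harvey in the negative: the extra terms of a Newton iteration, which are free at order three, are not free at any higher order.
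\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Newton's method computes the reciprocal or the square root of a power series for the price of a few polynomial multiplications, and a long sequence of papers has lowered that price; see \cite{bernstein} for the history. Most of the later gains come from cutting the series into blocks and reusing the transform of each block many times \cite{bernstein,vdh,harvey,sergeev}. In this paper we improve the constants over general coefficient rings, and we prove limits on what the block method can achieve for the reciprocal.

Write $M(n)$ for the cost of an FFT-type multiplication of two polynomials of length $n$, counted in ring operations. The precise assumptions are in Section \ref{sec:notation}. We say that an algorithm has constant $c$ if it reaches order $n$ in time $(c+o(1))M(n)$.

Over $\CC$, Sch\"onhage \cite{schonhage} and Bernstein \cite{bernstein} obtained the constant $3/2$ for the reciprocal. Harvey \cite{harvey} lowered this to $13/9$, using a third-order Newton iteration whose last term needs no transforms of its own, and he obtained $4/3$ for the square root. Sergeev \cite{sergeev} obtained $5/4$ for both operations. His technique, summarized in the appendix of \cite{sergeev-exp}, multiplies three transformed blocks together before transforming back. This is not available for the transforms of Sch\"onhage--Strassen \cite{ss} and Cantor--Kaltofen \cite{ck}, which are used over general rings and which respect only products of two factors. To our knowledge, $13/9$ and $4/3$ are the best constants that published algorithms yield in that setting.

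Harvey left two matters open. He suggested that his constants should persist over other rings. He also asked whether the extra terms of a Newton iteration of \emph{any} order can be had for free, noting that this would presumably give the constant $4/3$ for the reciprocal.

Our reciprocal algorithm has constant $4/3$ over every ring, commutative or not (Theorem \ref{thm:recip}). It combines van der Hoeven's blockwise division \cite{vdh} with Svoboda's idea of prescaling the divisor \cite{svoboda}, \cite[\S1.4]{bz}. Over $\CC$ it does not improve on Sergeev's bound.

Our square root algorithm has constant $11/9=1.222\ldots$ over every commutative ring containing $1/2$ (Theorem \ref{thm:sqrt}), which is below both $4/3$ and $5/4$. It solves $g^2=f$ block by block, as in \cite{harvey}, but rescales the equation on the first two thirds of the range and rescales the unknown on the last third.

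The lower bounds concern \emph{block algorithms}, defined in Section \ref{sec:model}. Such an algorithm is a list of linear combinations and sums of pairwise products of blocks that is valid for every block size. Both algorithms of \cite{harvey} are of this kind. For a reciprocal with $r$ blocks, Harvey uses about $13r/3$ transforms, where a multiplication corresponds to $3r$. We show that every block algorithm needs $11r/4-O(1)$ transforms, and that one which transforms its input needs $(3.084\ldots-o(1))r$ (Theorem \ref{thm:lower}). For the latter class, the reciprocal is therefore strictly more expensive than multiplication. Finally, we show that for block algorithms the answer to Harvey's question is no (Theorem \ref{thm:newton}). These bounds count transforms. They do not apply to arbitrary circuits, to Sergeev's triple products, or to the prescaling step of our own reciprocal algorithm.

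\section{Notation and complexity assumptions}
\label{sec:notation}

Let $R$ be an associative ring with $1$, and let $x$ commute with $R$. A \emph{transform of length $N$} consists of an additive map $\fourier_N$ from polynomials of degree less than $N$ to vectors in $R^{\rho(N)}$, and an additive map $\interp_N$ in the other direction, such that
\[
 \interp_N\bigl(\fourier_N(a)\fourier_N(b)\bigr)=ab \qquad\text{whenever } \deg a+\deg b<N.
\]
Vectors are multiplied entry by entry. We call $\fourier_N$ the forward transform and $\interp_N$ the inverse transform, and we let $T(N)$ bound the cost of either. Nothing is assumed about products of three vectors.

We assume given a positive nondecreasing function $L$, with $L(2N)\sim L(N)$, that has the following property. For each $\varepsilon>0$ there is an infinite set $S_\varepsilon$ of even lengths, with bounded ratios between successive elements, along which
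\[
 T(N)\le(1+\varepsilon)NL(N), \qquad N+\rho(N)=o(NL(N)).
\]
We put $M(n)=6nL(n)$. As in \cite{harvey,sergeev-exp}, this is the cost of three transforms of length $2n$.

The usual complex FFT satisfies these assumptions with $\rho(N)=N$ and $L(N)$ proportional to $\log N$. (We do not prescribe the growth of $L$, since an $o(N\log N)$ Fourier transform has been announced \cite{openai}.) If $1/2\in R$, unrolling the recursion of Sch\"onhage and Strassen gives transforms of length $N=2^a$ with $\rho(N)=O(N\log N)$ and $L(N)$ proportional to $\log N\log\log N$. For arbitrary $R$, the method of Cantor and Kaltofen runs this recursion without divisions, runs a similar one of length $2\cdot3^b$ beside it, and takes an integer combination of the results. The same orders of growth hold. Here we take $S_\varepsilon$ to consist of the large powers of $2$ that lie sufficiently close below a number $2\cdot3^b$; the ratios are bounded because $\log_2 3$ is irrational. Thus the assumptions can be met over every ring.

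We use the block notation of \cite{harvey}. Given a block size $m$, put $X=x^m$ and expand a series as $f=\sum_k f_{[k]}X^k$ with $\deg f_{[k]}<m$. We abbreviate $\fourier_{2m}$ to $\fourier$.

\section{Blockwise multiplication}
\label{sec:block}

The first lemma is a version of \cite[Lemma 1]{harvey}, which in turn comes from \cite{bernstein,vdh}. We state it without middle products, so that it holds for any transform.

\begin{lem}
\label{lem:block}
Let $P=\sum_j a_jb_j$ be a sum of a bounded number of products of series, and put
\[
 \sigma_k=\sum_j\sum_{i=0}^k (a_j)_{[i]}(b_j)_{[k-i]}, \qquad \sigma_{-1}=0.
\]
Then $P_{[k]}=(\sigma_k)_{[0]}+(\sigma_{k-1})_{[1]}$. Given the transforms of the blocks that occur in $\sigma_k$, we obtain $\sigma_k$ with one inverse transform and $O((k+1)\rho(2m))$ further operations.
\end{lem}
\begin{proof}
We have $P=\sum_k\sigma_kX^k$ and $\deg\sigma_k<2m$, which gives the formula. Since $\interp_{2m}$ is additive, the products in $\sigma_k$ may be summed before it is applied.
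\end{proof}

So a run of consecutive blocks of $P$ costs one inverse transform per block, plus at most one to start the run. Terms with a factor known to be zero are omitted. The next lemma converts counts of transforms into running times.

\begin{lem}
\label{lem:count}
Let $c$ and $w$ be constants. Suppose that, whenever $6\mid r$, an operation can be carried out to order $rm$ using
\begin{itemize}
\item a precomputation of cost $O(M(m))$;
\item $cr+O(1)$ transforms of length $2m$;
\item $w$ products of the form $hf \bmod X^r$ with $\deg h<m$;
\item $O(r^2(m+\rho(2m)))$ further operations.
\end{itemize}
Then it can be carried out to order $n$ in time $((c+w)/3+o(1))M(n)$.
\end{lem}
\begin{proof}
Fix $\varepsilon>0$ and a large number $K$. Implied constants may depend on $\varepsilon$ but not on $K$. Let $2m$ and $N$ be the largest elements of $S_\varepsilon$ with $m\le n/K^2$ and $N\le n/K$, and let $r$ be the least multiple of $6$ with $rm\ge n$. Then $r=O(K^2)$, $m=O(N/K)$ and $rm=(1+O(1/K))n$.

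The transforms of length $2m$ cost at most $(1+\varepsilon)(2c+O(1/K))nL(n)$. To compute $hf \bmod X^r$, cut $f$ into pieces of length $N-m$ and multiply each piece by $h$ with transforms of length $N$, transforming $h$ only once. These transforms cost
\[
 \Bigl(\frac{2rm}{N-m}+O(1)\Bigr)T(N)\le(1+\varepsilon)(2+O(1/K))\,nL(n).
\]
The precomputation costs $O(M(n)/K^2)$. All other work is $o(M(n))$ as $n\to\infty$. The total is therefore at most $(1+\varepsilon)((c+w)/3+O(1/K)+o(1))M(n)$. Now let $\varepsilon\to0$ and $K\to\infty$ slowly enough with $n$, keeping $K$ large in terms of $\varepsilon$.
\end{proof}

\section{Square root}
\label{sec:sqrt}

In this section $R$ is commutative and contains $1/2$. Let $f=1 \bmod x$, and let $g=1 \bmod x$ be its square root. Harvey's algorithm spends half of its transforms dividing each new block by $g_{[0]}$. We avoid that division by multiplying the first third of $g$ by $h=g^{-1} \bmod X$.

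Fix $s\ge1$ and put
\[
 a=\sum_{1\le k<s}g_{[k]}X^k,\qquad b=\sum_{s\le k<2s}g_{[k]}X^k,\qquad P=g_{[0]}+a+b,
\]
\[
 e=hg_{[0]}-1,\qquad u=ha,\qquad F=f-g_{[0]}^2,\qquad v=(g-P)/h \bmod X^{3s}.
\]
Then $e=e_{[1]}X$, the nonzero blocks of $u$ have indices between $1$ and $s$, and $v$ is divisible by $X^{2s}$. In Algorithm \ref{algo:sqrt}, each block of a sum of products is computed by Lemma \ref{lem:block}.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$s\ge1$ \newline $f\in R[[x]]$ with $f=1 \bmod x$ \newline $g_{[0]}=f^{1/2} \bmod X$ and $h=f^{-1/2} \bmod X$}
\KwOut{the blocks $g_{[0]},\ldots,g_{[3s-1]}$ of $g=f^{1/2}$}
\medskip
Compute $\fourier(h)$, $\fourier(g_{[0]})$, $e$, $F$ and $\fourier(e_{[1]})$\;
\For{$1\le k<2s$}{
  Compute $\fourier(F_{[k]})$\;
  $g_{[k]}\assign\frac12\bigl(hF-2e(a+b)-u(a+2b)\bigr)_{[k]}$\;
  Compute $\fourier(g_{[k]})$\;
  \lIf{$k\le s$}{$u_{[k]}\assign(ha)_{[k]}$ and compute $\fourier(u_{[k]})$}
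}
\For{$2s\le k<3s$}{
  $v_{[k]}\assign\frac12f_{[k]}-\frac12\bigl(P^2+2(e+u)v\bigr)_{[k]}$\;
  Compute $\fourier(v_{[k]})$\;
  $g_{[k]}\assign(hv)_{[k]}$\;
}
\caption{Square root}
\label{algo:sqrt}
\end{algorithm}

\begin{prop}
\label{prop:sqrt}
Algorithm \ref{algo:sqrt} is correct. It uses at most $11s+3$ transforms of length $2m$, and $O(s^2(m+\rho(2m)))$ further operations.
\end{prop}
\begin{proof}
Modulo $X^{2s}$ we have $P^2=f$ and $b^2=0$, so $2g_{[0]}(a+b)+a(a+2b)=F$. Multiplying by $h$ gives
\[
 2(a+b)=hF-2e(a+b)-u(a+2b) \bmod X^{2s}.
\]
This is the formula in the first loop. The series $e$, $u$, $a$ and $b$ are all divisible by $X$. Hence block $k$ of the right side involves only their blocks of index less than $k$, whose transforms are already known.

Modulo $X^{3s}$ we have $g=P+hv$ and $v^2=bv=0$. Since $hP=1+e+u+hb$, squaring gives
\[
 2v=f-P^2-2(e+u)v \bmod X^{3s}.
\]
This is the formula in the second loop. The blocks of $P$, $e$ and $u$ have all been transformed. As $X$ divides $e+u$, block $k$ of the right side involves only the blocks of $v$ of index less than $k$.

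The first line uses three forward and two inverse transforms. The first loop uses three transforms for each $k$, and at most two more when $k\le s$. The second loop uses three for each $k$, and one to start the run of blocks of $P^2$. The other runs start from zero. The total is at most $5+3(2s-1)+2s+3s+1=11s+3$. Lemma \ref{lem:block} bounds the remaining work.
\end{proof}

\begin{thm}
\label{thm:sqrt}
Let $R$ be a commutative ring containing $1/2$, with $M(n)$ as in Section \ref{sec:notation}. The square root of a series $f\in R[[x]]$ with constant term $1$ can be computed to order $n$ in time $(11/9+o(1))M(n)$.
\end{thm}
\begin{proof}
Newton's method gives $g_{[0]}$ and $h$ in time $O(M(m))$. Take $r=3s$ in Proposition \ref{prop:sqrt}, and use Lemma \ref{lem:count} with $c=11/3$ and $w=0$.
\end{proof}

\section{Reciprocal}
\label{sec:recip}

Now let $R$ be any ring, let $f\in R[[x]]$ have invertible constant term, and put $h=f^{-1} \bmod X$. Following Svoboda, we replace the equation $fg=1$ by $(hf)g=h$. The new divisor has first block $1$, so dividing by it costs no more than a multiplication. The product $hf$ is cheap because $h$ is short and all of $f$ is known in advance, so that we can use transforms much longer than $h$.

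\begin{algorithm}
\DontPrintSemicolon
\KwIn{$r\ge1$ \newline $f\in R[[x]]$ with invertible constant term \newline $h=f^{-1} \bmod X$}
\KwOut{the blocks $g_{[0]},\ldots,g_{[r-1]}$ of $g=f^{-1}$}
\medskip
$e\assign hf-1 \bmod X^r$\;
$g_{[0]}\assign h$\;
\For{$1\le k<r$}{
  Compute $\fourier(e_{[k]})$ and $\fourier(g_{[k-1]})$\;
  $g_{[k]}\assign-(eg)_{[k]}$\;
}
\caption{Reciprocal}
\label{algo:recip}
\end{algorithm}

\begin{prop}
\label{prop:recip}
Algorithm \ref{algo:recip} is correct. After its first line it uses $3r-3$ transforms of length $2m$, and $O(r^2(m+\rho(2m)))$ further operations.
\end{prop}
\begin{proof}
Multiplying $fg=1$ on the left by $h$ gives $g=h-eg \bmod X^r$. Since $e_{[0]}=0$, the block $(eg)_{[k]}$ involves only $e_{[1]},\ldots,e_{[k]}$ and $g_{[0]},\ldots,g_{[k-1]}$. By Lemma \ref{lem:block}, each pass through the loop needs one inverse transform besides the two forward transforms shown.
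\end{proof}

\begin{thm}
\label{thm:recip}
Let $R$ be any ring, with $M(n)$ as in Section \ref{sec:notation}. The reciprocal of a series $f\in R[[x]]$ with constant term $1$ can be computed to order $n$ in time $(4/3+o(1))M(n)$.
\end{thm}
\begin{proof}
Newton's iteration $h\assign 2h-hfh$ does not need commutativity, and gives $h$ in time $O(M(m))$. Use Proposition \ref{prop:recip}, and Lemma \ref{lem:count} with $c=3$ and $w=1$.
\end{proof}

\begin{rem}
If $R$ is commutative of characteristic $2$, the constant drops to $5/6$. We use the familiar facts that $g=fg^2$ and $g^2=G(x^2)$, where $G=\sum_i g_i^2x^i$. Writing $f=f^{(0)}(x^2)+xf^{(1)}(x^2)$, and likewise for $g$, we get $g^{(j)}=f^{(j)}G$ for $j=0,1$. Block $k$ of these two products extends $g$ from order $2km$ to order $(2k+2)m$. It needs $g$ only to order $(k+1)m$, which is known if $k\ge1$. Each such step uses three forward and two inverse transforms, so Lemma \ref{lem:count} applies with $c=5/2$ and $w=0$.
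\end{rem}

\section{Block algorithms}
\label{sec:model}

From now on $R=\CC$. Fix integers $1\le s<r$. A \emph{block algorithm} starts from the block $1$, the first $r$ blocks of $f$, and the first $s$ blocks of $f^{-1}$. It is a finite list of instructions of the following kinds.
\begin{enumerate}
\item Form a linear combination of available blocks, with fixed complex coefficients. This is free.
\item Transform an available block. This counts as one forward transform.
\item Take a fixed linear combination $\sigma$ of pairwise products of transformed blocks, and make $\sigma_{[0]}$ available. This counts as one inverse transform.
\item For any such $\sigma$, make $\sigma_{[1]}$ available. This is free.
\end{enumerate}
The list may depend on $r$ and $s$ but not on $m$. It must give the right answer for every $m$ and every $f$ with $f=1 \bmod x$. We write $p$ and $q$ for the numbers of forward and inverse transforms.

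Making (4) free only strengthens the lower bounds. It ensures that both Lemma \ref{lem:block} and \cite[Lemma 1]{harvey} fit the model at one inverse transform per block. For the reciprocal to $r$ blocks, Harvey's algorithm has $p=7r/3-1$ and $q=2r-2$.

We consider two problems:
\begin{itemize}
\item[(R)] with $s=1$, compute $f^{-1} \bmod X^r$;
\item[(N)] compute $(fg)^{-1} \bmod X^r$, where $g=f^{-1} \bmod X^s$.
\end{itemize}
We first replace blocks by scalars. Put $\ell=r-s$, and let $\lambda,\varphi_0,\ldots,\varphi_{\ell-1}$ be variables. We identify vectors of length $\ell$ with polynomials modulo $X^\ell$, so that $\varphi=\sum_i\varphi_iX^i$.

To each block of the algorithm we attach an element of $\CC[\lambda,\lambda^{-1}][\varphi_0,\ldots,\varphi_{\ell-1}]$, called its \emph{shadow}. The initial blocks $1$, $f_{[0]}$, $(f^{-1})_{[0]}$ and $f_{[s+i]}$ have shadows $1$, $\lambda$, $\lambda^{-1}$ and $\varphi_i$. The other initial blocks have shadow $0$. We then run the instructions on shadows, reading $\sigma_{[0]}$ as $\sigma$ and $\sigma_{[1]}$ as $0$.

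\begin{lem}
\label{lem:shadow}
The shadows of the output blocks are the coefficients, as a series in $X$, of $1/(\lambda+X^s\varphi)$ for problem {\rm(R)} and of $\lambda/(\lambda+X^s\varphi)$ for problem {\rm(N)}.
\end{lem}
\begin{proof}
Let $m\ge2$, and run the algorithm on $f=1+tx+X^s\varphi$. Every block is then a polynomial in $x$, $t$ and the $\varphi_i$. For a shadow $\alpha$, let $\tilde\alpha$ be obtained by putting $\lambda=1+tx$, expanding in powers of $tx$, and reducing modulo $t^m$. It has degree less than $m$ in $x$.

We claim that a block with shadow $\alpha$ is congruent to $\tilde\alpha$ modulo $t^m$. This holds for the initial blocks, because $f^{-1}=(1+tx)^{-1} \bmod X^s$. Suppose it holds for the factors in $\sigma$. Then every term of $\sigma$ of degree at least $m$ in $x$ is divisible by $t^m$. So $\sigma_{[0]}\equiv\sigma$ and $\sigma_{[1]}\equiv0$, and the claim follows by induction.

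Let $\sum_k\gamma_kX^k$ be the series in the statement. Modulo $t^m$ the required output is $\sum_k\tilde\gamma_kX^k$, whose $k$th block is $\tilde\gamma_k$. Hence the difference between $\gamma_k$ and the shadow of the $k$th output vanishes to order $m$ at $\lambda=1$. Since $m$ is arbitrary, it is zero.
\end{proof}

Write the series of Lemma \ref{lem:shadow}, modulo $X^r$, as its constant term minus $X^s\psi$. Then
\begin{equation}
\label{eq:psi}
 \psi_i=\lambda^{-\nu}\varphi_i+(\text{terms of degree at least $2$ in } \varphi_0,\ldots,\varphi_{i-1}),
\end{equation}
where $\nu=2$ for (R) and $\nu=1$ for (N).

Subtract from every shadow its value at $\varphi=0$. Let $y=(y_1,\ldots,y_p)$ be the results for the transformed blocks, in the order in which they are transformed. Let $\kappa$ be the dimension of the $\CC$-span of the $y_i$ modulo the $\CC$-span of the $\varphi_i$ and $\psi_i$. Choosing a basis $\zeta=(\zeta_1,\ldots,\zeta_\kappa)$ of this quotient from among the $y_i$, we have
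\begin{equation}
\label{eq:split}
 y=A_1\varphi+A_2\psi+A_3\zeta
\end{equation}
with constant matrices $A_1,A_2,A_3$. Here and below, `constant' means independent of both $\varphi$ and $\lambda$.

\begin{lem}
\label{lem:normal}
There are constant matrices $A,B,C,D$, a vector $Q$ of quadratic forms with constant coefficients, and matrices $U(\lambda)$, $H(\lambda)$ over $\CC[\lambda,\lambda^{-1}]$, such that
\begin{align}
 U(\lambda)y&=A\varphi+BQ(y), \label{eq:y}\\
 \psi&=C\varphi+D\bigl(Q(y)+H(\lambda)y\bigr). \label{eq:out}
\end{align}
The matrix $U(\lambda)$ is lower triangular with ones on the diagonal. For given values of $\lambda\ne0$ and $\varphi$, equation \eqref{eq:y} has exactly one solution $y$. Moreover $A$ is injective, and $q\ge\ell+\kappa$.
\end{lem}
\begin{proof}
Let $z=(z_1,\ldots,z_q)$ be the shadows produced by the instructions of type (3), minus their values at $\varphi=0$. Then $y=A\varphi+Bz$ and $\psi=C\varphi+Dz$ with constant matrices. Also $z=Q(y)+H(\lambda)y$, where the linear terms come from the values that we subtracted. Put $U=I-BH$. Each $y_i$ uses only those $z_j$ that precede it, and these use only $y_1,\ldots,y_{i-1}$. This gives the shape of $U$, and shows that \eqref{eq:y} determines $y_1,y_2,\ldots$ in turn.

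If $A\varphi=0$ for some $\varphi\in\CC^\ell$, then $y=0$ for every $\lambda$, so $\psi=C\varphi$ does not depend on $\lambda$. Applying \eqref{eq:psi} to the first nonzero coordinate of $\varphi$ shows that this is impossible unless $\varphi=0$.

By \eqref{eq:psi}, the linear parts of the $2\ell$ polynomials $\varphi_i,\psi_i$ are linearly independent over $\CC$. Together with the $\zeta_j$ we thus have $2\ell+\kappa$ independent elements in the span of the $\ell+q$ coordinates of $\varphi$ and $z$. So $q\ge\ell+\kappa$.
\end{proof}

The point of this normal form is that $Q$ does not depend on $\lambda$. By combining the equations for several values of $\lambda$ we can cancel the quadratic terms, while the combined linear terms remain invertible. We will use without further comment that a nonempty subset of $\CC^d$ defined by $j$ polynomial equations has dimension at least $d-j$.

\section{Lower bounds for the reciprocal}
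\label{sec:lower}

We need to know that the reciprocal cannot be an affine function on too large a set.

\begin{lem}
\label{lem:affine}
Let $V$ be an irreducible algebraic set of elements of $\CC[X]/(X^r)$ with constant term $1$. If $f\mapsto1/f$ agrees on $V$ with an affine map, then $\dim V\le r/2$.
\end{lem}
\begin{proof}
Let $d=\dim V>0$, and let $\Lambda$ be the linear part of the affine map. Let $v$ be the least index such that the coefficient of $X^v$ is not constant on $V$. Choose a smooth point $f$ at which that coefficient has nonzero differential. Parametrize $V$ holomorphically near $f$, with partial derivatives $a_i=\partial_if$ for $1\le i\le d$, where $a_1$ has valuation exactly $v$. All derivatives of the parametrization lie in the ideal $J=(X^v)$, which has dimension $r-v$.

Define a linear map on $J$ by $E(b)=\Lambda b+b/f^2$. Differentiating the hypothesis once and twice gives
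\[
 E(a_i)=0,\qquad E(\partial_1\partial_if)=2a_1a_i/f^3.
\]
By the first equation, $E$ has rank at most $r-v-d$. Multiplication by $a_1$ has a kernel of dimension $v$, so by the second equation $E$ has rank at least $d-v$. Hence $2d\le r$.
\end{proof}

\begin{thm}
\label{thm:lower}
Suppose that a block algorithm computes $f^{-1} \bmod X^r$ from $f$ and $f^{-1} \bmod X$, using $p$ forward and $q$ inverse transforms. Then
\begin{itemize}
\item[(a)] $q\ge3r/2-2$;
\item[(b)] $p\ge5r/4-2$;
\item[(c)] $p\ge(r-1)\log_23-\log_2r$, if the algorithm transforms $f_{[1]},\ldots,f_{[r-1]}$.
\end{itemize}
\end{thm}
\begin{proof}
Here $\ell=r-1$ and $1/(\lambda+X\varphi)=1/\lambda-X\psi \bmod X^r$.

(a) The reciprocal is an odd function, so $\psi(-1,-\varphi)=-\psi(1,\varphi)$, where the first argument is $\lambda$. Let
\[
 V=\{\varphi\in\CC^\ell:\zeta(-1,-\varphi)=-\zeta(1,\varphi)\}.
\]
This set contains $0$, so $\dim V\ge\ell-\kappa$. Let $\varphi\in V$ and $y=y(1,\varphi)$. By \eqref{eq:split} we have $y(-1,-\varphi)=-y$. Subtract the equations \eqref{eq:y} and \eqref{eq:out} at $(-1,-\varphi)$ from those at $(1,\varphi)$. The quadratic terms cancel, leaving
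\[
 \bigl(U(1)+U(-1)\bigr)y=2A\varphi,\qquad
 2\psi(1,\varphi)=2C\varphi+D\bigl(H(1)+H(-1)\bigr)y.
\]
The matrix $U(1)+U(-1)$ is triangular with diagonal entries $2$, hence invertible. So $\psi(1,\varphi)$ agrees on $V$ with a linear function of $\varphi$. Lemma \ref{lem:affine}, applied to each component of $1+XV$, gives $\ell-\kappa\le r/2$. Therefore $q\ge\ell+\kappa\ge2\ell-r/2=3r/2-2$.

(b) Put $\lambda=1$ and $U=U(1)$. For $a\in\CC^\ell$ let $y_a=U^{-1}Aa$, and let $W$ be the set of $a$ for which $BQ(y_a)$ lies in the image of $A$. This set contains $0$ and is defined by $p-\ell$ equations, so $\dim W\ge2\ell-p$.

Let $a\in W$, say $BQ(y_a)=-Ab$. For $\varphi=ta+t^2b$, the solution of \eqref{eq:y} is $y=ty_a$. By \eqref{eq:out}, $\psi$ then has degree at most $2$ in $t$. With $\alpha=Xa$ and $\beta=Xb$, this means that
\[
 (1+t\alpha+t^2\beta)\bigl(1-t\alpha+t^2(\alpha^2-\beta)\bigr)=1 \bmod X^r.
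\]
Put $\mu=\alpha^2-2\beta$. The coefficients of $t^3$ and $t^4$ give $\alpha\mu=0$ and $\alpha^4=\mu^2$ modulo $X^r$. If $\alpha$ had valuation less than $r/4$, then $\mu$ would have valuation greater than $3r/4$, giving $\mu^2=0\ne\alpha^4$. So $\alpha$ has valuation at least $r/4$, and $\dim W\le3r/4$. Hence $p\ge2\ell-3r/4=5r/4-2$.

(c) We count solutions, in the manner of Strassen's degree bound \cite{strassen}. We use B\'ezout's inequality \cite[Ch.~8]{bcs}: if a system of nonconstant polynomial equations has finitely many complex solutions, their number is at most the product of the degrees.

Keep $\lambda=1$. By Lemma \ref{lem:normal}, the map $\varphi\mapsto y$ is a bijection from $\CC^\ell$ to the set of $y\in\CC^p$ for which $Uy-BQ(y)$ lies in the image of $A$. This set is defined by $p-\ell$ equations of degree at most $2$. By hypothesis the $\varphi_i$ are among the coordinates of $y$, so by \eqref{eq:out} the $\psi_i$ have degree at most $2$ in $y$.

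Fix $j$ with $1\le j\le\ell$. Require that $f=1+X\varphi$ be monic of degree $j$, and that $g=1-X\psi$ have degree at most $r-j$. The first requirement is linear in $y$, and the second consists of $j-1$ equations of degree at most $2$. They force $fg=1-(tX)^r$ for some $t\ne0$. The solutions are therefore exactly the monic polynomials
\[
 f=\prod_{\omega\in\Omega}(1-t\omega X),
\]
where $\Omega$ is a set of $j$ distinct $r$th roots of unity. For each $\Omega$ there are $j$ values of $t$ that make $f$ monic. Each solution determines $t^r$, and so arises from exactly $r$ pairs $(t,\Omega)$. The number of solutions is thus $\frac jr\binom rj=\binom\ell{j-1}$, and this is at most $2^{p-\ell+j-1}$.

We conclude that $\binom\ell i2^{\ell-i}\le2^p$ for $0\le i<\ell$, and trivially also for $i=\ell$. Summing over $i$ gives $3^\ell\le r2^p$.
\end{proof}

\begin{rem}
With $n=rm$, the cost $M(n)$ corresponds to $3r$ transforms of length $2m$. As $r\to\infty$, the constant of a block algorithm for the reciprocal is therefore at least $11/12$. If the algorithm transforms its input, the constant is at least $1/2+(\log_23)/3=1.028\ldots$. By contrast, on inputs with $f=1 \bmod X$ the loop of Algorithm \ref{algo:recip} needs only $r-1$ inverse transforms and $3r-3$ in all. So the excess over a multiplication is caused by the single block $f_{[0]}$.
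\end{rem}

\section{Newton iterations of higher order}
\label{sec:newton}

Let $g=f^{-1} \bmod X^s$ and write $fg=1+\delta X^s$. The Newton iteration of order $k$ multiplies $g$ by
\[
 d=1-\delta X^s+\delta^2X^{2s}-\cdots=(fg)^{-1} \bmod X^{ks}.
\]
Once the blocks of $f$ and $g$ have been transformed, $fg \bmod X^{ks}$ costs $(k-1)s$ inverse transforms. For $k=3$, Harvey obtains $d$ with the same number of inverse transforms, and transforms nothing else except the blocks of $d$, which he needs anyway. The final remark of \cite{harvey} asks whether $d$ is essentially as cheap as $fg$ for every $k$. For block algorithms, the case $k=3$ is the last in which his saving is possible.

\begin{thm}
\label{thm:newton}
Let $k\ge4$ and $s\ge1$. A block algorithm that computes $d$ from $f$ and $g$ performs at least
\[
 (k-1)s+\frac{(k-3)s}{11}
\]
inverse transforms. It also transforms at least $(k-3)s/11$ blocks other than those of $f$, $g$ and $d$.
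\end{thm}
\begin{proof}
This is problem (N) with $r=ks$ and $\ell=(k-1)s$. The blocks of $f$, $g$ and $d$ contribute nothing to $\kappa$, and $q\ge\ell+\kappa$. So it suffices to show that $11\kappa\ge(k-3)s$. Appending forward transforms of the outputs changes neither $q$ nor $\kappa$, so we may assume that the $\psi_i$ are among the coordinates of $y$.

Let $\eta$ and $\xi$ be obtained from $y$ and $\zeta$ by deleting the terms that are linear in $\varphi$. Equations \eqref{eq:psi}, \eqref{eq:split} and \eqref{eq:y} give
\begin{equation}
\label{eq:eta}
 \eta=A_2(\psi-\varphi/\lambda)+A_3\xi,\qquad U(\lambda)\eta=BQ(y).
\end{equation}
The relation $\lambda/(\lambda+X^s\varphi)=1-X^s\psi \bmod X^r$ is equivalent to $\varphi=\lambda\psi/(1-X^s\psi) \bmod X^\ell$. Take vectors $a_1,a_2,a_3\in\CC^\ell$ and commuting variables $\epsilon_1,\epsilon_2,\epsilon_3$ with $\epsilon_i^2=0$. We may then substitute
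\[
 \psi=\epsilon_1a_1+\epsilon_2a_2+\epsilon_3a_3,\qquad
 \varphi=\lambda(\psi+X^s\psi^2+X^{2s}\psi^3) \bmod X^\ell.
\]
Use superscripts $i$, $ij$ and $123$ for the coefficients of $\epsilon_i$, $\epsilon_i\epsilon_j$ and $\epsilon_1\epsilon_2\epsilon_3$. We obtain
\begin{align*}
 y^i(\lambda)&=\lambda A_1a_i+A_2a_i+A_3\zeta^i(\lambda),\\
 y^{ij}(\lambda)&=2\lambda A_1(X^sa_ia_j)+A_3\zeta^{ij}(\lambda),\\
 \eta^{123}(\lambda)&=-6A_2(X^{2s}a_1a_2a_3)+A_3\xi^{123}(\lambda).
\end{align*}
Writing $Q(y,y')=Q(y+y')-Q(y)-Q(y')$, the second equation of \eqref{eq:eta} yields
\begin{equation}
\label{eq:third}
 U(\lambda)\eta^{123}=B\bigl(Q(y^1,y^{23})+Q(y^2,y^{13})+Q(y^3,y^{12})\bigr).
\end{equation}

We use only the values $\lambda=1,2,3$. Let $V\subseteq\CC^{3\ell}$ be the set of $(a_1,a_2,a_3)$ that satisfy
\begin{align*}
 &\zeta^i(1)-2\zeta^i(2)+\zeta^i(3)=0 &&(1\le i\le3),\\
 &\zeta^{ij}(1)=\zeta^{ij}(2)/2=\zeta^{ij}(3)/3 &&(1\le i<j\le3),\\
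 &\xi^{123}(1)=\xi^{123}(2)=\xi^{123}(3).
\end{align*}
These are $3\kappa+6\kappa+2\kappa$ polynomial equations, and they hold at the origin. So $\dim V\ge3\ell-11\kappa$.

Fix a point of $V$. As functions of $\lambda\in\{1,2,3\}$, the $y^i$ are affine, the $y^{ij}$ are proportional to $\lambda$, and $\eta^{123}$ is constant. The right side of \eqref{eq:third} therefore agrees at these three values with a polynomial $G(\lambda)$ of degree at most $2$ with $G(0)=0$. Every polynomial of degree at most $2$ satisfies $G(0)=3G(1)-3G(2)+G(3)$. Hence
\[
 \bigl(3U(1)-3U(2)+U(3)\bigr)\eta^{123}=0.
\]
This matrix is triangular with ones on the diagonal, so $\eta^{123}=0$.

The coordinates of $\eta^{123}$ include those of $-6X^{2s}a_1a_2a_3 \bmod X^\ell$. Thus $a_1a_2a_3=0 \bmod X^{(k-3)s}$ on $V$. It follows that $V$ is covered by the finitely many linear spaces
\[
 \{a_1=0 \bmod X^{v_1},\ \ a_2=0 \bmod X^{v_2},\ \ a_3=0 \bmod X^{v_3}\}
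\]
with $v_i\ge0$ and $v_1+v_2+v_3=(k-3)s$. Each has dimension $3\ell-(k-3)s$, and so $11\kappa\ge(k-3)s$.
\end{proof}

\begin{rem}
The loss cannot be recovered for large $k$ by transforming fewer blocks of $f$ and $g$. Since $A$ is injective, we always have $p\ge(k-1)s$. So $d$ needs at least $2ks+(k-25)s/11$ transforms in all, whereas $2ks$ suffice for $fg \bmod X^{ks}$.
\end{rem}

\begin{rem}
Suppose that Harvey's reciprocal algorithm is extended to order $k$, keeping his computation of $g$ and of the final product $gd$, and using any block algorithm for $d$. If the extra terms were free, this would take $(4k+1)s-O(1)$ transforms for $ks$ blocks, and the constant would tend to $4/3$. Theorem \ref{thm:newton} adds at least $2(k-3)s/11$ transforms, so the constant exceeds $46/33=1.393\ldots$ for every $k$. We do not know whether a block algorithm of some other design can reach $4/3$, or indeed improve on $13/9$.
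\end{rem}

\end{document}
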